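# Inherent Privacy of Dense Cloud-based MPC: A Short Proof by Delaying the Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud that solves a linear-quadratic model predictive control (MPC) problem in dense form sees only the matrices of a quadratic program. Hosseinalizadeh, Schlüter, Schulze Darup and Monshizadeh determined what these matrices reveal when the system is controllable and observable, its state matrix is non-singular, its inputs and outputs are box-constrained, and the horizon exceeds its order. The cloud learns the system and the input weight, and it learns the state and terminal weights up to an explicit uncertainty set. We give a short proof of this theorem under the same hypotheses. Starting from rest, the costs of an input sequence and of its one-step delay differ by a single rotated stage cost. The theorem then reduces to comparing three coefficients of one quadratic form. We also give brief derivations of the same authors' two attacks on random transformations, under their assumptions.

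## 1 Introduction

Moving the online optimization of MPC to a cloud saves local computation, but it exposes data built from the plant model and the cost function. Protection against this exposure falls into three classes. The *first* adds noise, as in differential privacy [1]. The *second* computes on encrypted data [2]. The *third* hides the problem behind a secret change of variables [3]. Such transformations are cheap and exact, but attacks on them are known, for instance in linear programming [4].

For MPC, the third class was examined in [5]. The technical center of that study is [5, Theorem 2], which describes exactly what the dense form discloses before any transformation is applied. The statements on the state and terminal weights in [5, Theorems 3–5] are all reduced to it. Its proof, the only one we know of, expands the cost matrices into blocks and solves the resulting equations backward along the horizon.

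Related ambiguities arise in inverse optimal control. The closest result is [6, Proposition 2.6], where an uncertainty set of the same form is derived from the algebraic Riccati equation for an observer of an infinite-horizon optimal closed loop. Observed receding-horizon actions are treated in [7]. For Markov decision processes, trajectory returns determine the reward up to potential shaping [8] and unreachable transitions [9, Theorem 3.7]. These works concern data different from ours, and our proofs do not use them.

*Contribution.* We prove [5, Theorem 2] in full (Theorem 1 below). The hypotheses are unchanged: a controllable and observable system, a non-singular state matrix, and a horizon longer than the system order. The proof needs no block expansion of the cost matrices, no recursion along the horizon, and nothing beyond the rank tests for controllability and observability.

Both of its ingredients are classical. Rotating a stage cost by a telescoping term goes back at least to [10] and is routine in economic MPC [11]. Subtracting a shifted copy of a matrix is the displacement operation of [12], and the Toeplitz structure of dense MPC Hessians is studied in [13]. Our step is to combine them: the displacement of the Hessian is the rotated cost of the last stage, and controllability makes the arguments of that stage arbitrary.

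The same argument removes the conditions on repeated instances and initial states from [5, Theorem 3] (Corollary 1). For completeness we also derive [5, Theorems 1 and 6]. Their original proofs are already short, and we only streamline them. We do not revisit the infinite-horizon identification in [5, Theorems 4 and 5].

*Organization:* Section 2 sets up the problem and Section 3 treats the separate form. Section 4 contains the main theorem, and Section 5 treats the transformed dense form. An example and conclusions follow in Sections 6 and 7. The proofs are in Appendix A.

*Notation:* The relation $M\succeq0$ ($M\succ0$) means that $M$ is symmetric and positive semidefinite (definite). We write $\operatorname{col}(\cdot)$ for vertical stacking and $M^\dagger$ for the Moore–Penrose inverse. Secret keys are set in bold.

## 2 Problem formulation

We use the setting of [5]. Plant operates the controllable and observable system

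$$
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k, \tag{1}
$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. It asks Cloud to minimize

$$
J(x_0,z)=x_N^\top Px_N+\sum_{k=0}^{N-1}\big(x_k^\top Qx_k+u_k^\top Ru_k\big) \tag{2}
$$

over $z=\operatorname{col}(u_0,\dots,u_{N-1})$, subject to (1) and to componentwise bounds on $u_0,\dots,u_{N-1}$ and $y_1,\dots,y_N$. The weights satisfy $Q\succeq0$, $R\succ0$ and $P\succeq0$. Parameters meeting these requirements are called *admissible*.

**Standing Assumption 1.** The dimensions, the form of (1)–(2), the admissibility requirements and the outsourcing protocol are public. Parameter values and keys are not.

**Definition 1** (Inference). Admissible parameters are *consistent* if they generate the data that Cloud has received. Cloud *infers* a quantity if all consistent parameters give it the same value.

**Problem 1.** For each way of transmitting the optimization problem, find what Cloud infers about $(A,B,C)$ and $(Q,R,P)$.

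## 3 Privacy of the transformed separate form

In the scheme of [3], Plant substitutes $\tilde x=\boldsymbol Tx$ and $\tilde u=\boldsymbol Fx+\boldsymbol Gu$, with $\boldsymbol T$ and $\boldsymbol G$ invertible. Cloud's data include the dynamics and the stage cost in the new variables:

$$
\phi(\tilde x,\tilde u)=\boldsymbol T(Ax+Bu),\qquad c(\tilde x,\tilde u)=x^\top Qx+u^\top Ru. \tag{3}
$$

The relevant side-knowledge is that (2) has no state–input cross term.

**Proposition 1** ([5, Theorem 1]). *From the functions $\phi$ and $c$ in (3), Cloud infers $\boldsymbol TA\boldsymbol T^{-1}$ and $\boldsymbol T^{-\top}Q\boldsymbol T^{-1}$.*

*Proof.* See Appendix A. ∎

## 4 Inherent privacy of the dense form

### 4.1 The dense form

Eliminating the states gives the quadratic program

$$
\begin{aligned}
\min_z\quad & J(x_0,z)=\tfrac12z^\top Hz+x_0^\top Fz+x_0^\top Yx_0\\
\text{s.t.}\quad & Gz\le W+Ox_0 .
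\end{aligned} \tag{4}
$$

The first line, with $H$ and $Y$ symmetric, defines $H$, $F$ and $Y$. We will not need their entries. The vector $W$ lists the bounds, and

$$
G=\operatorname{col}(I_{Nm},-I_{Nm},\mathcal G,-\mathcal G),\qquad O=\operatorname{col}(0,0,-\mathcal O,\mathcal O).
$$

Here $\mathcal O=\operatorname{col}(CA,\dots,CA^N)$, and $\mathcal G$ is block lower triangular with $(i,j)$ block $CA^{i-j}B$ for $i\ge j$. The weights enter only the objective.

**Assumption 1.** $\det A\neq0$.

This is [5, Assumption 2], which is in force for all dense-form results of that paper.

### 4.2 Privacy analysis when Cloud receives $H$, $F$, $G$, $W$ and $O$

Define the *rotated stage cost*

$$
\ell(x,u)=x^\top Qx+u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)-x^\top Px. \tag{5}
$$

It is the quadratic form with matrix

$$
\Lambda=\begin{bmatrix}Q+A^\top PA-P&A^\top PB\\ B^\top PA&R+B^\top PB\end{bmatrix}. \tag{6}
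$$

Once the system is known, $\Lambda$ carries the same information as $H$ and $F$.

**Lemma 1** (Delay). *Fix a controllable pair $(A,B)$ and a horizon $N>n$. For two triples $(Q,R,P)$ of symmetric weights, the following are equivalent:*

*(i) they give the same $H$ and $F$;*

*(ii) they give the same $H$;*

*(iii) they give the same $\Lambda$.*

*Proof.* See Appendix A. ∎

The main theorem follows by comparing the blocks of (6).

**Theorem 1** ([5, Theorem 2]). *Let (1) be controllable and observable, let Assumption 1 hold, and let $N>n$. From $H$, $F$, $G$, $W$ and $O$, Cloud infers $A$, $B$, $C$ and $R$. Moreover, let $(\hat Q,\hat P)$ be any consistent pair of state and terminal weights, and set*

$$
\mathcal J=\big\{X\in\mathbb R^{n\times n}\ \big|\ \hat Q+X-A^\top XA\succeq0,\ \ \hat P+X\succeq0,\ \ XB=0\big\}. \tag{7}
$$

*Then the consistent pairs are exactly*

$$
\big(\hat Q+X-A^\top XA,\ \hat P+X\big),\qquad X\in\mathcal J. \tag{8}
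$$

*In particular, Cloud infers $Q$ and $P$ if and only if $\mathcal J$ is a singleton.*

*Proof.* See Appendix A. ∎

**Remark 1** (Comparison with [5]). After identifying the system, the proof in [5] works with the block expansions of $H$ and $F$ in four steps:

1. It extracts $R$ from two corner blocks.
2. It perturbs $(Q,P)$ and solves the $N$ block equations of $\Delta F=0$ in turn, using two auxiliary matrices.
3. It shows by controllability that the two auxiliary matrices coincide.
4. It deduces $\Delta H=0$ from a block identity involving $A^{-1},\dots,A^{-N}$.

Here the expansions and these steps are replaced by two scalar identities, (A.1) and (A.2), and a comparison of coefficients. The uniqueness of $R$ and both inclusions in (8) come from that one comparison.

**Remark 2** (Singular $A$). Assumption 1 is used only after (A.3). Without it, Cloud still infers $(A,B,C)$. If $(\hat Q,\hat R,\hat P)$ is consistent, then by (A.3) the consistent triples are the admissible ones of the form

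$$
\big(\hat Q+X-A^\top XA,\ \hat R-B^\top XB,\ \hat P+X\big),\qquad X=X^\top,\quad A^\top XB=0 .
$$

The input weight may then stay hidden. For $A=0$ and $B=C=1$, all triples $(1+t,1-t,1+t)$ with $|t|<1$ give the same data.

**Remark 3** (The horizon). For $m=1$ and $N=n$, the description (8) always fails. Take $v\ne0$ orthogonal to the $n-1$ vectors $B,\dots,A^{n-2}B$. For $k<N$, the number $v^\top x_k$ does not depend on $z$. Adding $vv^\top$ to $\hat Q$ while keeping $\hat P$ therefore preserves $H$ and $F$, yet the new pair is not of the form (8).

### 4.3 Privacy analysis when Cloud receives $H$, $x_0^\top F$, $G$ and $W+Ox_0$

Plant may instead insert the initial state before transmission. By Lemma 1, withholding $F$ gives the weights no further protection once a realization of the system is fixed.

**Corollary 1.** *Let (1) be controllable and observable, let Assumption 1 hold, and let $N\ge2n$. Suppose that Cloud receives $H$ and $G$, together with $x_0^\top F$ and $W+Ox_0$ for any number of undisclosed initial states. Then Cloud obtains $(A_t,B_t,C_t)=(T^{-1}AT,T^{-1}B,CT)$ for some unknown invertible $T$, and it infers $R$. The consistent values of $(T^\top QT,T^\top PT)$ are given by (7)–(8), with $(A_t,B_t)$ in place of $(A,B)$ and with $(\hat Q,\hat P)$ any positive semidefinite pair that reproduces $H$ together with $A_t$, $B_t$ and $R$. Hence Cloud infers $(T^\top QT,T^\top PT)$ if and only if the corresponding set (7) is a singleton.*

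*Proof.* See Appendix A. ∎

This contains [5, Theorem 3], which assumes $N\ge2n+1$ and at least $n+1$ instances whose initial states satisfy two rank conditions. Here one instance with an arbitrary initial state is enough.

## 5 Privacy of the transformed dense form

Let Plant substitute $z=\boldsymbol R\zeta+\boldsymbol r$ in (4), with a fixed key and $\boldsymbol R$ invertible. It may also permute the constraints. At instants $i=1,\dots,L$, Cloud receives the linear cost term

$$
f_i=\boldsymbol R^\top(F^\top x_{0|i}+H\boldsymbol r)
$$

and computes the optimizer $\zeta_i$. Plant applies the first input, so that

$$
x_{0|i+1}=Ax_{0|i}+\bar B(\boldsymbol R\zeta_i+\boldsymbol r),\qquad \bar B=[\,B\ \ 0\,].
$$

Write $\delta a_i=a_{i+1}-a_i$ for any sequence. Cloud can form

$$
D_0=[\,\delta f_1\ \cdots\ \delta f_{L-2}\,],\quad D_1=[\,\delta f_2\ \cdots\ \delta f_{L-1}\,],\quad Z=[\,\delta\zeta_1\ \cdots\ \delta\zeta_{L-2}\,].
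$$

**Proposition 2** ([5, Theorem 6]). *Let $D_0=D_bE_0$, where $D_b\in\mathbb R^{Nm\times n}$ has rank $n$. If $E_0\Theta=I_n$ and $Z\Theta=0$ for some matrix $\Theta$, then $D_b^\dagger D_1\Theta$ is similar to $A$.*

*Proof.* See Appendix A. ∎

## 6 Numerical example

Take $N=3$, $Q=P=I_2$, $R=1$ and the double integrator

$$
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},
\qquad\text{for which}\qquad
\tfrac12H=\begin{bmatrix}9&4&1\\4&4&1\\1&1&2\end{bmatrix}.
$$

The inputs $a$ and $b-a$ steer the origin to $x=\operatorname{col}(a,b)$. Cloud evaluates $\frac12z^\top Hz$ at $\operatorname{col}(a,b-a,u)$ and subtracts its value at the delayed sequence $\operatorname{col}(0,a,b-a)$. By (A.2), the result is

$$
\ell(x,u)=a^2+2ab+2b^2+2bu+2u^2 .
$$

Comparison with (6) gives $PB=\operatorname{col}(0,1)$ and $R=1$.

The symmetric solutions of $XB=0$ are $X=\operatorname{diag}(t,0)$. By Theorem 1, the consistent pairs are

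$$
\left(\begin{bmatrix}1&-t\\-t&1-t\end{bmatrix},\ \begin{bmatrix}1+t&0\\0&1\end{bmatrix}\right),\qquad -1\le t\le\frac{\sqrt5-1}{2}.
$$

## 7 Conclusion

For a known controllable system and a horizon $N>n$, the matrices $H$ and $F$ disclose the rotated stage cost and nothing else about the weights. One subtraction recovers that cost from $H$. When $A$ is non-singular, its coefficients give the input weight and the uncertainty set found in [5]. The analysis assumes exact data, and the effect of rounding on the recovery remains to be studied.

## Appendix A. Proofs

*Proof of Proposition 1.* Fix $\tilde x$, and hence $x=\boldsymbol T^{-1}\tilde x$. The map $\tilde u\mapsto u$ is a bijection and $R\succ0$, so $c(\tilde x,\cdot)$ has a unique minimizer, namely the $\tilde u$ for which $u=0$. Cloud can compute this minimizer from $c$. At that point,

$$
c=\tilde x^\top\boldsymbol T^{-\top}Q\boldsymbol T^{-1}\tilde x,\qquad \phi=\boldsymbol TA\boldsymbol T^{-1}\tilde x .
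$$

Since $\tilde x$ is arbitrary, both matrices are determined. ∎

*Proof of Lemma 1.* Along a trajectory of (1), the last two terms of (5) telescope, so

$$
J(x_0,z)=x_0^\top Px_0+\sum_{k=0}^{N-1}\ell(x_k,u_k). \tag{A.1}
$$

If (iii) holds, the two costs therefore differ by a function of $x_0$ alone, which gives (i). Clearly (i) implies (ii).

To see that (ii) implies (iii), fix any $(x,u)$. Since $N-1\ge n$, some inputs $u_0,\dots,u_{N-2}$ steer $x_0=0$ to $x_{N-1}=x$. Put

$$
z=\operatorname{col}(u_0,\dots,u_{N-2},u),\qquad z_d=\operatorname{col}(0,u_0,\dots,u_{N-2}).
$$

Under $z_d$, the system rests for one step, at cost $\ell(0,0)=0$, and then runs through the first $N-1$ state–input pairs produced by $z$. Subtracting the two instances of (A.1) leaves only the last stage of $z$:

$$
\ell(x,u)=J(0,z)-J(0,z_d)=\tfrac12z^\top Hz-\tfrac12z_d^\top Hz_d. \tag{A.2}
$$

The vectors $z$ and $z_d$ were chosen without reference to the weights. Hence $H$ determines $\ell$, and with it the symmetric matrix $\Lambda$. ∎

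*Proof of Theorem 1.*

*The system.* The first blocks of $\mathcal O$ and $\mathcal G$ form $C[\,A\ \ B\,]$. By controllability, $[\,A\ \ B\,]$ has full row rank, so $C$ is determined. Together with $\mathcal O$, this gives $\Gamma=\operatorname{col}(C,CA,\dots,CA^{N-1})$, which has full column rank by observability. The matrix $\mathcal O$ and the first block column of $\mathcal G$ form $\Gamma[\,A\ \ B\,]$, so $A$ and $B$ are determined.

*The weights.* Let $(\hat Q,\hat R,\hat P)$ be consistent. Let $(Q',R',P')$ be any symmetric triple, and put $X=P'-\hat P$. By Lemma 1 and (6), the two triples generate the same data if and only if

$$
Q'=\hat Q+X-A^\top XA,\qquad A^\top XB=0,\qquad R'=\hat R-B^\top XB. \tag{A.3}
$$

Since $A$ is non-singular, the last two equations say that $XB=0$ and $R'=\hat R$. Thus Cloud infers $R$. The remaining requirements $Q'\succeq0$ and $P'\succeq0$ are the inequalities in (7), which proves (8). Distinct matrices $X$ give distinct pairs in (8), so the consistent pair is unique if and only if $\mathcal J$ is a singleton. ∎

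The recovery is explicit. Equation (A.2) gives $\Lambda$, and then $R=\Lambda_{22}-B^\top A^{-\top}\Lambda_{12}$.

*Proof of Corollary 1.* We use a classical fact of realization theory [14], [15, Ch. 6]: a controllable and observable triple of order $n$ can be computed, uniquely up to similarity, from its Markov parameters $CB,\dots,CA^{2n-1}B$. These appear in $G$ because $N\ge2n$, so Cloud obtains $(A_t,B_t,C_t)$.

In the coordinates $T^{-1}x$, the problem has this system, the weights $(T^\top QT,R,T^\top PT)$ and the same $H$. Apply Lemma 1 to $(A_t,B_t)$. Any weights that reproduce $H$ also reproduce the cross-term matrix $T^\top F$ of these coordinates, and hence every received vector $x_0^\top F=(T^{-1}x_0)^\top T^\top F$. The other data do not involve the weights. So admissible weights are consistent exactly when they reproduce $H$, and the second part of the proof of Theorem 1 applies to $(A_t,B_t)$. ∎

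*Proof of Proposition 2.* Let $K=\boldsymbol R^\top F^\top$, and let $\Xi$ have the columns $x_{0|i+1}-x_{0|i}$ for $i=1,\dots,L-2$. Differencing removes $\boldsymbol r$, so

$$
D_0=K\Xi,\qquad D_1=K(A\Xi+\bar B\boldsymbol RZ).
$$

The $n\times n$ matrix $U=\Xi\Theta$ satisfies $KU=D_0\Theta=D_b$. It is invertible because $D_b$ has rank $n$. Hence $D_1\Theta=KAU=D_bU^{-1}AU$, and $D_b^\dagger D_1\Theta=U^{-1}AU$. ∎

## References

[1] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

[2] M. Schulze Darup, A. B. Alexandru, D. E. Quevedo and G. J. Pappas. Encrypted control for networked systems: An illustrative introduction and current challenges. *IEEE Control Systems Magazine*, 41(3), 2021.

[3] A. Sultangazin and P. Tabuada. Symmetries and isomorphisms for privacy in control over the cloud. arXiv:1906.07460, 2019.

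[4] P. Laud and A. Pankova. New attacks against transformation-based privacy-preserving linear programming. Cryptology ePrint Archive, Paper 2013/355.

[5] T. Hosseinalizadeh, N. Schlüter, M. Schulze Darup and N. Monshizadeh. Privacy analysis of affine transformations in cloud-based MPC: Vulnerability to side-knowledge. arXiv:2401.05835, 2024.

[6] H. Zhang and A. Ringh. Inverse optimal control for averaged cost per stage linear quadratic regulators. *Systems & Control Letters*, 183:105658, 2024. arXiv:2305.15332.

[7] Z. Jin, J. Li and D. Fridovich-Keil. Characterizing identifiability and generalization for inverse receding-horizon linear-quadratic regulator problems. arXiv:2609.14053, 2026.

[8] A. Y. Ng, D. Harada and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *International Conference on Machine Learning*, 1999.

[9] J. Skalse, M. Farrugia-Roberts, S. Russell, A. Abate and A. Gleave. Invariance in policy optimisation and partial identifiability in reward learning. arXiv:2203.07475, 2022.

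[10] J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Transactions on Automatic Control*, 16(6), 1971.

[11] R. Amrit, J. B. Rawlings and D. Angeli. Economic optimization using model predictive control with a terminal cost. *Annual Reviews in Control*, 35(2), 2011.

[12] T. Kailath, S.-Y. Kung and M. Morf. Displacement ranks of matrices and linear equations. *Journal of Mathematical Analysis and Applications*, 68(2), 1979.

[13] I. McInerney, E. C. Kerrigan and G. A. Constantinides. Bounding computational complexity under cost function scaling in predictive control. arXiv:1902.02221, 2019.

[14] B. L. Ho and R. E. Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*, 14, 1966.

[15] E. D. Sontag. *Mathematical Control Theory*, 2nd edition. Springer, 1998.
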